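\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,times}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Contracting Observers and Noise with Limited Independence]
{Privacy-Preserving Contracting Observers Using Laplace Noise with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear observer contracting at rate $\rho$ can be made $\epsilon$-differentially private by
adding to its output independent Laplace noise, with a scale proportional to the memory
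$N=1/(1-\rho)$. We show that a scale of order $\sqrt{qN}$ suffices, in fixed dimension and up to
logarithmic factors, if the noise samples are exactly Laplace distributed but only $q$-wise
independent. In particular, white Laplace noise needs only about the square root of the known scale.
The mechanism is causal, runs over an infinite horizon, and protects $\ell_1$-bounded input
deviations that have a given duration or decay geometrically. For arbitrary $\ell_1$-bounded
deviations, a second mechanism has centered, uncorrelated (non-Laplace) errors of order $\sqrt N$.
For $\epsilon\le1$, a linear example shows that both orders are optimal, the first for $2\le q\le N$.
We also construct a scalar nonlinear observer for which unbiasedness alone forces an error of order
$\sqrt N/\log^2N$.
\end{abstract}

\maketitle

\section{Introduction}

Estimates of traffic conditions, of activity in a social network or of the spread of a disease are
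often computed by feeding personal data to a nonlinear observer. Differential privacy \cite{DMNS}
limits what such estimates reveal about one person, at the cost of a random error. The user of an
estimate cares about the size of this error, but also about its distribution. An error that is
centered, uncorrelated over time and of known law can be averaged, filtered and reported with exact
confidence intervals. Noise that has passed through nonlinear dynamics generally has none of these
properties.

This is a main reason to add the noise at the output of the observer. Le Ny \cite{LeNy} showed how to
calibrate it by contraction analysis \cite{LS}. If the observer has contraction rate $\rho$ and input
gain $L$, and one person changes the input by at most $B$ in $\ell_1$-norm, then independent Laplace
noise with parameter
\begin{equation}\label{eq:old}
b=\frac{LB}{\epsilon}\,N,\qquad N:=\frac1{1-\rho},
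\end{equation}
gives $\epsilon$-differential privacy \cite[Theorem 3 and Corollary 7]{LeNy}. For geometrically
decaying deviations, Gaussian noise of order $\sqrt{N\log(1/\delta)}$ is enough, but it gives only
$(\epsilon,\delta)$-differential privacy \cite[Corollary 8]{LeNy}. Related calibrations of output
noise to an incremental gain appear in \cite{LP,KC}, and in \cite{Liu} for the privacy of initial
states.

For linear observers much more is known. The binary mechanism \cite{DNPR,CSS} releases exponentially
decaying sums without bias and with an error polylogarithmic in $N$ \cite{Bolot}; see \cite{HUU,HL}
for later bounds on decaying sums and on counting. These errors are correlated over time, and their
unbiasedness relies on linearity. In static problems, the cost of unbiasedness is studied in
\cite{Kamath,NT}, and removing the bias of a nonlinear function by post-processing can increase the
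variance exponentially \cite{HIPS}. Square-root rates under pure differential privacy have recently
been obtained for linear queries \cite{Fitz}, as accuracy bounds that do not prescribe the law of the
error.

This paper keeps the contraction hypothesis of \cite{LeNy} and the exact Laplace law of each error
sample, and asks only that any $q$ samples be independent. Our main result, Theorem \ref{thm:main},
replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
b=O\!\left(\frac{LB}{\epsilon}\sqrt{qN}\;(n+\log 2N)\log^2(2N)\,
\log\Big(2W+\frac{2W}{\epsilon}\Big)\right),
\end{equation}
still with $\delta=0$. Here $n$ is the dimension of the state, and $W$ is the duration or decay time
of the protected deviations, which may start at any time. This covers the geometric adjacency relation
of \cite{LeNy} over an infinite horizon, and its $\ell_1$ relation over a horizon $W$. For the
$\ell_1$ relation over an infinite horizon we do not obtain the Laplace law, but Theorem
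\ref{thm:white} gives centered, uncorrelated errors that are smaller than those of \eqref{eq:old} by a
factor of order $\sqrt N$, in every dimension.

These bounds have converses for $\epsilon\le1$. The order $(LB/\epsilon)\sqrt{qN}$ is necessary for
$2\le q\le N$ (Proposition \ref{prop:linear}), so \eqref{eq:old} is the endpoint $q=N$ of a trade-off
between independence and accuracy. Moreover, for large $N$ there is a scalar observer for which every
unbiased mechanism, however correlated its errors, has an error of order at least
$(LB/\epsilon)\sqrt N/\log^2N$ under the $\ell_1$ relation (Theorem \ref{thm:unbiased}). The unbiased
polylogarithmic accuracy of the linear theory is therefore impossible for general contracting
observers. Our optimality statements concern these classes of mechanisms only, since a biased
mechanism can have a smaller mean squared error. The absolute constants are large and have not been
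optimized, so the improvements are asymptotic in $N$.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:tools} develops two tools,
randomized approximations of a contracting trajectory and bounded changes of measure with prescribed
marginals. The mechanisms are constructed in Section \ref{sec:main}. Section \ref{sec:examples}
contains the examples that give the lower bounds, and returns to a social network model from
\cite{LeNy}.

\emph{Notation:} $|\cdot|$ is the $1$-norm of a vector. For a finite or infinite sequence of vectors,
$\|v\|_1=\sum_k|v_k|$ and $\|v\|_*=\sup_k|v_k|$. For a signed measure, $\|\mu\|$ is the total mass of
$|\mu|$. Logarithms are natural and $\ii^2=-1$. The symbols $c,C,C_1,C_2$ denote positive absolute
constants, and $c,C$ may change from one occurrence to the next.

\section{Problem Statement}\label{sec:problem}

\subsection{Observer Model}

A private signal $y=\{y_k\}_{k\ge0}$, with values in a set $\mathsf Y\subset\R^{n'}$, drives an
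observer
\begin{equation}\label{eq:observer}
z_{k+1}=F_k(z_k,y_k),\qquad z_k\in\R^n .
\end{equation}
The maps $F_k$ and the initial state $z_0$ are public.

\begin{assumption}\label{ass}
There are a closed set $\mathsf C\subset\R^n$ containing $z_0$, metrics $d_k$ on $\mathsf C$, and
constants $0\le\rho<1$, $L>0$, $\kappa\ge1$, such that $F_k(\mathsf C\times\mathsf Y)\subset\mathsf C$
and
\begin{gather*}
|x-\tilde x|\le d_k(x,\tilde x)\le\kappa|x-\tilde x|,\\
d_{k+1}\big(F_k(x,u),F_k(\tilde x,\tilde u)\big)\le\rho\,d_k(x,\tilde x)+L|u-\tilde u|,
\end{gather*}
for all $k\ge0$, $x,\tilde x\in\mathsf C$ and $u,\tilde u\in\mathsf Y$.
\end{assumption}

The Luenberger observers of \cite[Corollary 7]{LeNy} correspond to $\kappa=1$, see Corollary
\ref{cor:luenberger}. The constant $\kappa$ also allows other norms, and the geodesic distances of
state-dependent contraction metrics when they are uniformly equivalent to a norm.

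Let $\Phi^y_{l,k}(x)$ be the state of \eqref{eq:observer} at time $k$ when it starts from
$x\in\mathsf C$ at time $l\le k$. Induction gives the disturbance bound of \cite[Theorem 3]{LeNy},
\begin{equation}\label{eq:flow}
d_k\big(\Phi^y_{l,k}(x),\Phi^{\tilde y}_{l,k}(\tilde x)\big)\le\rho^{k-l}d_l(x,\tilde x)
+L\sum_{j=l}^{k-1}\rho^{k-1-j}|y_j-\tilde y_j| .
\end{equation}
Throughout, $J\ge1$ is the smallest positive integer with $T:=2^J\ge N$. Thus $N\le T\le2N$ and
$\rho^T\le1/e$. The sets $\{lT,\dots,(l+1)T-1\}$, $l\ge0$, are called \emph{blocks}.

\subsection{Differential Privacy}

A mechanism maps $y$ to a random signal $\hat x$ with values in $\R^n$. It is \emph{causal} if
$\hat x_k$ is generated from $y_0,\dots,y_{k-1}$ and internal randomness.

\begin{definition}
A mechanism is $\epsilon$-differentially private for a symmetric adjacency relation if
$\Prob_y(\hat x\in S)\le e^\epsilon\,\Prob_{\tilde y}(\hat x\in S)$ for all adjacent $y,\tilde y$ and
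all $S$ in the product $\sigma$-algebra.
\end{definition}

By the monotone class theorem, it is enough to check this on each finite horizon. If $y$ and
$\tilde y$ are joined by a chain of $g$ adjacent pairs, the inequality holds with $e^{g\epsilon}$.
The two adjacency relations used with Laplace noise in \cite{LeNy} are
\begin{equation}\label{adj:l1}
\|y-\tilde y\|_1\le B,
\end{equation}
and, for given $K>0$ and $0\le\alpha<1$, the existence of $k_0$ such that
\begin{equation}\label{adj:geo}
y_k=\tilde y_k\ \ (k<k_0),\qquad |y_k-\tilde y_k|\le K\alpha^{k-k_0}\ \ (k\ge k_0).
\end{equation}
We also use an intermediate relation with a parameter $W\ge1$. It requires \eqref{adj:l1} and the
existence of $k_0$ such that
\begin{equation}\label{adj:W}
y_k=\tilde y_k\ \ (k<k_0),\qquad \sum_{k\ge k_0+l}|y_k-\tilde y_k|\le Be^{1-l/W}\ \ (l\ge0).
\end{equation}
Relation \eqref{adj:geo} implies \eqref{adj:W} with $B=K/(1-\alpha)$ and $W=1/(1-\alpha)$. Any
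deviation that satisfies \eqref{adj:l1} and is supported on $W$ consecutive samples also satisfies
\eqref{adj:W}.

\subsection{Output Perturbation}

We call $\xi_k=\hat x_k-z_k$ the error of the mechanism. Let $\nu(x)=(2b)^{-n}e^{-|x|/b}$ be the
density of $n$ independent Laplace variables with parameter $b$.

\begin{definition}
A mechanism is a \emph{$q$-wise independent Laplace mechanism} with parameter $b$ if, for every input
$y$, each $\xi_k$ has density $\nu$ and any $q$ of the vectors $\xi_0,\xi_1,\dots$ are independent.
\end{definition}

For $q=1$ the output is unbiased and gives exact confidence regions for $z_k$. For $q=2$ the error is
white, and a linear filter applied to $\hat x$ has the same output mean and covariance as under fully
independent noise. In general, all moments of order at most $q$ are those of independent noise. The
joint law of more than $q$ errors may depend on $y$, and our construction uses this freedom.

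By \eqref{eq:flow}, relation \eqref{adj:l1} gives $\|z-\tilde z\|_1\le LBN$. Comparing densities
shows that fully independent noise with $b\ge LBN/\epsilon$ is $\epsilon$-differentially private,
which is \eqref{eq:old}.

\section{Contracting Systems and Bounded Correctors}\label{sec:tools}

In this section we fix one block and shift the time index so that it becomes $\{0,\dots,T-1\}$. Then
$z=(z_0,\dots,z_{T-1})$ is the observer trajectory on the block, and $z_0$ depends on earlier
measurements. For two inputs $y,\tilde y$, put
\begin{equation}\label{eq:t}
t=d_0(z_0,\tilde z_0)+L\sum_{k=0}^{T-1}|y_k-\tilde y_k| .
\end{equation}

\subsection{Randomized Approximations of a Trajectory}

Let $\Pi(x)$ be the lexicographically first point of $\mathsf C$ nearest to $x$. This is a Borel map,
and the triangle inequality gives
\begin{equation}\label{eq:proj}
d_k(\Pi(x+w),x)\le2\kappa|w|,\qquad x\in\mathsf C,\ w\in\R^n .
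\end{equation}
For $1\le k<T$, let $k^-$ be $k$ with its lowest nonzero binary digit set to zero. For $r>0$ and
$\zeta\in(\R^n)^T$, define $\theta=\Theta^y_r(\zeta)$ by
\[
\theta_0=z_0+r\zeta_0,\qquad \theta_k=\Phi^y_{k^-,k}(\Pi\theta_{k^-})+r\zeta_k .
\]
This is the binary mechanism of \cite{DNPR,CSS} with flows in place of partial sums, and we use it
only as an auxiliary device. Note that $\theta_k$ involves no measurement from time $k$ or later.

\begin{lemma}\label{lem:dyadic}
The map $\Theta^y_r$ is a bijection of $(\R^n)^T$ that multiplies Lebesgue measure by $r^{nT}$, and
$\|\Theta^y_r(\zeta)-z\|_*\le4\kappa Jr\|\zeta\|_*$. If
$\Theta^y_r(\zeta)=\Theta^{\tilde y}_r(\tilde\zeta)$, then $\|\zeta-\tilde\zeta\|_1\le Jt/r$.
\end{lemma}

\begin{proof}
The vector $\theta_k$ is $r\zeta_k$ plus a Borel function of the earlier entries, so the first claim
follows from Fubini's theorem. Let $D_k=d_k(\Pi\theta_k,z_k)$. By \eqref{eq:flow} and
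\eqref{eq:proj}, $D_0\le2\kappa r|\zeta_0|$ and, for $k\ge1$,
\[
D_k\le D_{k^-}+2\kappa r|\zeta_k|,\qquad|\theta_k-z_k|\le D_{k^-}+r|\zeta_k| .
\]
The chain $k,k^-,\dots,0$ has at most $J+1\le2J$ elements, which proves the second claim. For the
last one, $r|\zeta_0-\tilde\zeta_0|\le d_0(z_0,\tilde z_0)$. For $k\ge1$ the two flows start from the
same point $\Pi\theta_{k^-}$, so
\[
r|\zeta_k-\tilde\zeta_k|\le L\sum_{k^-\le j<k}|y_j-\tilde y_j| .
\]
The intervals $[k^-,k)$ have $J$ possible lengths, and those of equal length are disjoint. Summing
over $k$ completes the proof.
\end{proof}

Give $\zeta$ the density $p(\zeta)=2^{-nT}e^{-\|\zeta\|_1}$ and put $s_0=2(n+J+1)$. Since
$\E e^{|\zeta_k|/2}=2^n$, Markov's inequality and a union bound give
\begin{equation}\label{eq:tail}
\Prob(\|\zeta\|_*\ge js_0)\le e^{-j},\qquad j=0,1,2,\dots
\end{equation}
We split $p$ according to the size of $\zeta$. With $\vartheta(u)=\min\{1,\max\{0,u\}\}$ and
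$u=\|\zeta\|_*/s_0$, let
\[
\chi_0(\zeta)=1-\vartheta(u-1),\qquad\chi_j(\zeta)=\vartheta(u-j)-\vartheta(u-j-1)\quad(j\ge1).
\]
These functions are nonnegative, sum to one and are $1$-Lipschitz for $\|\cdot\|_1$. Also, $\chi_j$
vanishes unless $j\le u\le j+2$. Let $\mu^y_{r,j}$ be the image of the measure $\chi_jp\,d\zeta$ under
$\Theta^y_r$. Its mass $m_j$ does not depend on $y$ or $r$, and \eqref{eq:tail} gives $m_j\le e^{-j}$
and $m_0\ge1/2$. Put $A=4\kappa Js_0$.

\begin{lemma}\label{lem:tv}
The measure $\mu^y_{r,j}$ is concentrated on $\{\theta:\|\theta-z\|_*\le(j+2)Ar\}$, and
\[
\|\mu^y_{r,j}-\mu^{\tilde y}_{r,j}\|\le4e^{-j}\min\{1,Jt/r\}.
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:dyadic}. Let $\sigma=Jt/r$. At a point
$\theta=\Theta^y_r(\zeta)=\Theta_r^{\tilde y}(\tilde\zeta)$, the two densities are
$r^{-nT}\chi_j(\zeta)p(\zeta)$ and $r^{-nT}\chi_j(\tilde\zeta)p(\tilde\zeta)$. By Lemma
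\ref{lem:dyadic}, $\chi_j(\tilde\zeta)\ge\chi_j(\zeta)-\sigma$ and
$p(\tilde\zeta)\ge(1-\sigma)p(\zeta)$. The positive part of the difference of the densities is
therefore at most $2\min\{1,\sigma\}r^{-nT}p(\zeta)\one\{\chi_j(\zeta)>0\}$. By \eqref{eq:tail}, its
integral is at most $2e^{-j}\min\{1,\sigma\}$. The negative part is bounded by symmetry.
\end{proof}

\subsection{Bounded Correctors}

For $\theta,x\in(\R^n)^T$, let $P_\theta(x)=\prod_k\nu(x_k-\theta_k)$. For two integrable functions
of $x$, we write $P\equiv_qP'$ if they have the same marginal on every set of at most $q$ time
indices. We want to reproduce these marginals of $P_{\theta'}-P_\theta$ by a uniformly small multiple
of a reference density $P_a$. The actual likelihood ratio is too large for this purpose, because
$\prod_k(1+\varphi_k)$ can grow like $\exp\sum_k|\varphi_k|$. For real $\varphi_k$, however,
\[
\Big|\prod_k(1+\ii\varphi_k)\Big|\le\exp\Big(\frac12\sum_k\varphi_k^2\Big).
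\]
Such imaginary Riesz products go back to Salem and Zygmund \cite{SZ}, and are a standard way to build
bounded functions with prescribed first-order coefficients \cite{Blei}. Bounded densities with a
prescribed mean also underlie the locally private mechanisms of \cite{DJW}. To match all marginals of
order $q$ at a cost of only $\sqrt q$, we extrapolate from the imaginary axis with weights that decay
like a Gaussian.

Let $\tau_0=0$, $\tau_{\pm j}=\pm(j-\frac12)$ for $1\le j\le q$, and
$\Omega(w)=\prod_{j=1}^q(1+w^2/\tau_j^2)$.

\begin{lemma}\label{lem:interp}
For every $X>0$ there are complex numbers $\beta_j(X)$, $|j|\le q$, with sum zero, such that
\[
R(X)-R(0)=\sum_j\beta_j(X)R(\ii\tau_j),\qquad\sum_j|\beta_j(X)|e^{\tau_j^2/q}\le10X\Omega(X),
\]
where $R$ is any polynomial of degree at most $2q$. Moreover, $\Omega(\lambda u)\le(1+u)^{7\lambda}$
for all $\lambda\ge q$ and $u\ge0$.
\end{lemma}

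\begin{proof}
Lagrange interpolation of $(R(w)-R(0))/w$ at the $2q$ zeros of $\Omega$ gives the identity, with
\[
\beta_j(X)=\frac{X\,\Omega(X)}{\ii\tau_j\,(X-\ii\tau_j)\,\Omega'(\ii\tau_j)}\quad(j\ne0),
\qquad\beta_0=-\sum_{j\ne0}\beta_j .
\]
The zeros have unit spacing, so for $1\le j\le q$,
\[
|\Omega'(\pm\ii\tau_j)|=\frac{(q+j-1)!\,(q-j)!}{\prod_{l=1}^q(l-\frac12)^2}.
\]
For $j=1$ this equals $4\prod_{l=2}^q(1-(2l-1)^{-2})$, which is at least $3$ because
$\sum_{l\ge2}(2l-1)^{-2}<1/4$. Passing from $j$ to $j+1$ multiplies it by
$(q+j)/(q-j)\ge e^{2j/q}$. Hence
$|\Omega'(\pm\ii\tau_j)|\ge3e^{j(j-1)/q}\ge2e^{\tau_j^2/q}$, and
$|\beta_j|e^{\tau_j^2/q}\le X\Omega(X)/(2\tau_j^2)$ for all $j\ne0$. Since
$\sum_{j\ne0}\tau_j^{-2}\le\pi^2$, the weighted sum, including $\beta_0$, is at most
$\pi^2X\Omega(X)$.

The product formula for $\cosh$ gives $\Omega(X)\le e^{\pi X}$. For $u\le1$ we have
$u\le\log(1+u)/\log2$, and so $\Omega(\lambda u)\le(1+u)^{5\lambda}$. For $u\ge1$,
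$\Omega(\lambda u)\le u^{2q}\Omega(\lambda)\le u^{2\lambda}2^{5\lambda}\le(1+u)^{7\lambda}$.
\end{proof}

\begin{proposition}\label{prop:corrector}
Let $1\le q\le T$, $\lambda=\sqrt{qT}$ and $0<D'\le D$. There are real Borel functions
$V_k(a,\theta,\theta';x)$, $0\le k\le T$, of four sequences in $(\R^n)^T$, such that $V_0=0$, $V_k$
depends only on entries with index less than $k$, and:
\begin{enumerate}
\item[(i)] $\int V_{k+1}\,\nu(x_k-a_k)\,dx_k=V_k$ for $k<T$;
\item[(ii)] $|V_k|\le110\,(\lambda D'/b)\,e^{24\lambda D/b}$ everywhere;
\item[(iii)] if $\|\theta-a\|_*\le D$ and $\|\theta'-\theta\|_*\le D'$, then
$V_TP_a\equiv_qP_{\theta'}-P_\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $|\theta_k-a_k|\le D$ and $|\theta'_k-\theta_k|\le D'$, set
\[
\varphi_k=\frac{\nu(x_k-\theta_k)}{\nu(x_k-a_k)}-1,\qquad
\psi_k=\frac{\nu(x_k-\theta'_k)-\nu(x_k-\theta_k)}{\nu(x_k-a_k)} .
\]
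Otherwise set $\varphi_k=\psi_k=0$. Both functions have mean zero under $\nu(x_k-a_k)dx_k$. Since
$\log\nu$ is $(1/b)$-Lipschitz,
\[
|\varphi_k|\le u:=e^{D/b}-1,\qquad|\psi_k|\le v:=e^{D/b}(e^{D'/b}-1).
\]
Put $X=\lambda u$ and $Y=\lambda v$. For a set $S$ of indices, let
\[
Z_S(w,w')=\prod_{l\in S}\Big(1+\frac{w\varphi_l}X+\frac{w'\psi_l}Y\Big).
\]
With $\bar\beta_j=\beta_j(X)+\one\{j=0\}$, define
\[
V_k=\operatorname{Re}\sum_{j,j'}\bar\beta_j\,\beta_{j'}(Y)\,
Z_{\{0,\dots,k-1\}}(\ii\tau_j,\ii\tau_{j'}).
\]
Then $V_0=0$ because the $\beta_{j'}(Y)$ sum to zero, and (i) holds because each factor has mean one.

At $(w,w')=(\ii\tau,\ii\tau')$, each factor has squared modulus at most
$1+2(\tau^2+\tau'^2)/\lambda^2$. There are at most $T$ factors, so
$|Z_S|\le e^{(\tau^2+\tau'^2)/q}$. Lemma \ref{lem:interp} yields
\[
|V_k|\le\big(1+10X\Omega(X)\big)\cdot10Y\Omega(Y).
\]
Here $X\le(1+u)^\lambda=e^{\lambda D/b}$ and $\Omega(X)\le e^{7\lambda D/b}$. Also
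$Y\le(\lambda D'/b)e^{2D/b}$, and $\Omega(Y)\le e^{14\lambda D/b}$ because $1+v\le e^{2D/b}$. This
proves (ii).

For (iii), let $S$ have at most $q$ elements. Integrating out the variables outside $S$ replaces the
full product by $Z_S$, a polynomial of degree at most $q$ in each of $w,w'$. Applying Lemma
\ref{lem:interp} in each variable, we find that the marginal of $V_TP_a$ on $S$ is
\[
\big(Z_S(X,Y)-Z_S(X,0)\big)\prod_{l\in S}\nu(x_l-a_l)
=\prod_{l\in S}\nu(x_l-\theta'_l)-\prod_{l\in S}\nu(x_l-\theta_l).\qedhere
\]
\end{proof}

\section{Differentially Private Observers with Dependent Output Noise}\label{sec:main}

\subsection{Laplace Noise with Limited Independence}

On each block we start from independent Laplace noise centered at a private approximation $a$ of $z$.
The resulting errors have the wrong law, because $a$ is random and biased. We repair their marginals
by a telescoping series of correctors. Successive terms use finer approximations of $z$, which are
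more sensitive to $y$, but their correctors are proportionally smaller.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. Let $\epsilon>0$, $W\ge1$, $\Lambda=\log(2W+2W/\epsilon)$,
and let $q\ge1$ be an integer. If
\begin{equation}\label{eq:b}
b\ge C\kappa\,\frac{LB}\epsilon\,\sqrt{N\min\{q,N\}}\;(n+\log2N)\log^2(2N)\,\Lambda,
\end{equation}
with $C$ a sufficiently large absolute constant, then there is a causal $q$-wise independent Laplace
mechanism with parameter $b$ that is $\epsilon$-differentially private, over the infinite horizon, for
the relation \eqref{adj:W}.
\end{theorem}

\begin{proof}
For $q>N$, fully independent noise suffices by \eqref{eq:old}. Assume $q\le N$ and set
\[
r=\frac{12JLB}\epsilon,\qquad r_i=2^{-i}r,\qquad\eta=\frac{\sqrt{qT}\,Ar}b .
\]
Recall that $A=8\kappa J(n+J+1)$, $T\le2N$ and $\Lambda\ge\log2$. By \eqref{eq:b}, we can make
$\eta\Lambda$, and hence $\eta$, smaller than any given absolute constant. In particular we assume
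$\eta\le1/96$. Different blocks use independent randomness. Until the last step we work on one block,
in the notation of Section \ref{sec:tools}.

\emph{Step 1: the mechanism.} Let $\pi^y_i=\mu^y_{r_i,0}/m_0$, a probability measure. For $j,i\ge0$,
let $V^{(j)}$ and $U^{(i)}$ be the functions given by Proposition \ref{prop:corrector} for
$D=D'=(j+4)Ar$ and for $(D,D')=(4Ar,4Ar_i)$, respectively. They do not depend on $y$, and by (ii),
\begin{equation}\label{eq:VU}
|V_k^{(j)}|\le C\eta\,(j+4)e^{j/4},\qquad|U_k^{(i)}|\le C\eta\,2^{-i}.
\end{equation}
Define
\begin{align*}
G^y_k(a;x)={}&\sum_{j\ge0}\iint V_k^{(j)}(a,\theta,\theta';x)\,
\mu^y_{r,j}(d\theta)\,\pi^y_0(d\theta')\\
&+\sum_{i\ge0}\iint U_k^{(i)}(a,\theta,\theta';x)\,\pi^y_i(d\theta)\,\pi^y_{i+1}(d\theta').
\end{align*}
Since $m_j\le e^{-j}$, both series converge uniformly and $|G_k^y|\le C\eta$. We take $\eta$ small
enough that $|G^y_k|\le1/4$.

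At the start of the block, draw the whole sequence $\zeta$ with density $p$. Compute
$a=\Theta^y_r(\zeta)$ as the measurements arrive, and let
\[
M_k=1+\frac{\chi_0(\zeta)}{m_0}\,G_k^y(a;x)\in\Big[\frac12,\frac32\Big].
\]
Given $\zeta$ and the previous outputs $x_0,\dots,x_{k-1}$, draw $\hat x_k$ with density
\[
x_k\mapsto\nu(x_k-a_k)\,M_{k+1}/M_k .
\]
This is a probability density by (i). It depends on $y$ only through $a_0,\dots,a_k$ and the marginals
of the measures $\mu^y_{r_i,j}$ on the entries $0,\dots,k$. These involve only measurements before
time $k$, so the mechanism is causal. As $M_0=1$, the output on the block has density
\begin{equation}\label{eq:Q}
Q^y(x)=\int P_a(x)\,M_T\;p(\zeta)\,d\zeta,\qquad a=\Theta^y_r(\zeta).
\end{equation}

\emph{Step 2: the law of the errors.} Write $P[\mu]=\int P_\theta\,\mu(d\theta)$, and let
$\mu^y=\sum_j\mu^y_{r,j}$, which is the law of $a$. If $\chi_0(\zeta)>0$, then $\|a-z\|_*\le2Ar$. By
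Lemma \ref{lem:tv} and the triangle inequality, the hypotheses of (iii) then hold almost everywhere in
every integral defining $G^y_T$. For such $\zeta$,
\begin{align*}
G_T^y(a;\cdot)\,P_a&\equiv_q\sum_{j\ge0}\big(m_jP[\pi^y_0]-P[\mu^y_{r,j}]\big)
+\sum_{i\ge0}\big(P[\pi^y_{i+1}]-P[\pi^y_i]\big)\\
&=P_z-P[\mu^y].
\end{align*}
We used $\sum_jm_j=1$ and the convergence $P[\pi_i^y]\to P_z$ in $L^1$, which holds because $\pi^y_i$
is concentrated within $2Ar_i$ of $z$. The right-hand side does not depend on $\zeta$, and
$\int\chi_0p=m_0$. Hence \eqref{eq:Q} gives
\[
Q^y\equiv_qP[\mu^y]+\big(P_z-P[\mu^y]\big)=P_z .
\]
Thus any $q$ errors in the block are independent with density $\nu$. For fixed $y$ the outputs on
different blocks are independent, so the same holds for any $q$ errors.

\emph{Step 3: the privacy loss of a block.} Fix $y,\tilde y$ and let $\sigma=Jt/r$, with $t$ as in
\eqref{eq:t}. Changing one factor at a time and using Lemma \ref{lem:tv} and $m_0\ge1/2$, we get
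\begin{align*}
\|\mu^y_{r,j}\otimes\pi^y_0-\mu^{\tilde y}_{r,j}\otimes\pi^{\tilde y}_0\|
&\le12e^{-j}\min\{1,\sigma\},\\
\|\pi^y_i\otimes\pi^y_{i+1}-\pi^{\tilde y}_i\otimes\pi^{\tilde y}_{i+1}\|
&\le24\min\{1,2^i\sigma\}.
\end{align*}
The bounds \eqref{eq:VU} hold everywhere. Therefore, for all $a$ and $x$,
\[
|G^y_T(a;x)-G^{\tilde y}_T(a;x)|\le C_1\eta\,\omega(\sigma),\qquad
\omega(\sigma):=\sum_{i\ge0}\min\{2^{-i},\sigma\}.
\]
Change the variable of integration in \eqref{eq:Q} to $a$, which introduces the same factor $r^{-nT}$
for both inputs. For fixed $a$, the corresponding sequences satisfy
$\|\zeta-\tilde\zeta\|_1\le\sigma$ by Lemma \ref{lem:dyadic}. Hence
$p(\zeta)\le e^\sigma p(\tilde\zeta)$ and $|\chi_0(\zeta)-\chi_0(\tilde\zeta)|\le\sigma$. The two
values of $M_T$ are at least $1/2$ and differ by at most $\sigma/2+2C_1\eta\,\omega(\sigma)$.
Comparing the integrands pointwise gives
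\begin{equation}\label{eq:blockloss}
\log\frac{Q^y(x)}{Q^{\tilde y}(x)}\le2\sigma+4C_1\eta\,\omega(\sigma).
\end{equation}

\emph{Step 4: summation over blocks.} Let $y,\tilde y$ satisfy \eqref{adj:W}. Number the blocks
$l=0,1,\dots$ starting from the one that contains $k_0$; earlier blocks have $t=0$. Let $w_l$ be the
sum of $L|y_k-\tilde y_k|$ over block $l$. Then $\sum_lw_l\le LB$ and $w_l\le LBe^{1-l/W}$, since
block $l\ge1$ starts no earlier than $k_0+l$. By \eqref{eq:flow} and $\rho^T\le1/e$, the quantity
\eqref{eq:t} for block $l$ satisfies
\[
t_l\le w_l+\sum_{l'<l}e^{-(l-1-l')}w_{l'} .
\]
It follows that $\sum_lt_l\le3LB$ and $t_l\le24LBe^{-l/(2W)}$. For $\sigma_l=Jt_l/r$ this gives
\[
\sum_l\sigma_l\le\frac\epsilon4,\qquad
\sum_l\sqrt{\sigma_l}\le\sqrt{2\epsilon}\,(1+4W)\le8W\sqrt\epsilon .
\]
Since $\min\{2^{-i},\sigma_l\}$ is at most both $\sigma_l$ and $2^{-i/2}\sqrt{\sigma_l}$,
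\[
\sum_l\omega(\sigma_l)\le\epsilon\sum_{i\ge0}\min\Big\{1,\frac{8W}{\sqrt\epsilon}\,2^{-i/2}\Big\}
\le C_2\,\epsilon\Lambda .
\]
By \eqref{eq:blockloss}, the log-likelihood ratio of any finite number of blocks is at most
$\epsilon/2+4C_1C_2\eta\Lambda\epsilon$. This is at most $\epsilon$ when $\eta\Lambda$ is small
enough.
\end{proof}

\begin{remark}
The only property of $\nu$ used above is that $\log\nu$ is $(1/b)$-Lipschitz, so the theorem holds for
any such density. The mechanism is defined through integrals, and we make no claim about the cost of
sampling from it.
\end{remark}

In the setting of \cite[Corollary 7]{LeNy}, the theorem reads as follows.

\begin{corollary}\label{cor:luenberger}
Let $F_k(x,u)=f_k(x)+H_k(u-g_k(x))$, with $f_k,g_k$ continuously differentiable, and let
$P=\operatorname{diag}(p_1,\dots,p_n)$ with $p_i>0$. Suppose that, on a convex set that contains $z_0$
and is forward invariant for all measurements in $\mathsf Y$, the Jacobian $\partial F_k/\partial x$
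has norm at most $\rho<1$ for the vector norm $|Pv|$. Let $L$ bound the induced $1$-norms of the
matrices $PH_k$. Then there is a causal mechanism, $\epsilon$-differentially private for
\eqref{adj:geo}, whose errors $\xi_k$ are $q$-wise independent and have independent Laplace components
with parameters $b/p_i$. Here $b$ is given by \eqref{eq:new} with $B=K/(1-\alpha)$ and
$W=1/(1-\alpha)$.
\end{corollary}

\begin{proof}
Integrate the Jacobian along segments. In the coordinates $Px$, Assumption \ref{ass} then holds with
$\kappa=1$ on the closure of the invariant set. Apply Theorem \ref{thm:main} and multiply the output
by $P^{-1}$.
\end{proof}

\subsection{Uncorrelated Noise}

If only the first two moments of the errors matter, the logarithms and the restriction on the duration
of the deviations can both be removed. We combine restarts of the observer with the randomized
telescoping sums used for unbiased simulation by McLeish \cite{McLeish} and by Rhee and Glynn
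\cite{RG}.

\begin{theorem}\label{thm:white}
Suppose that Assumption \ref{ass} holds and let $\epsilon>0$. There is a causal mechanism, running
$J+1$ copies of the observer, that is $\epsilon$-differentially private for \eqref{adj:l1} over the
infinite horizon and satisfies, for all $y$ and $k$,
\[
\E[\xi_k\mid\xi_0,\dots,\xi_{k-1}]=0,\qquad
(\E|\xi_k|^2)^{1/2}\le C\kappa\,n\,\frac{LB}\epsilon\sqrt N .
\]
\end{theorem}

For comparison, \eqref{eq:old} gives $(\E|\xi_k|^2)^{1/2}=\sqrt{n(n+1)}\,LBN/\epsilon$.

\begin{proof}
Draw independent levels $\ell_k\in\{0,\dots,J\}$ with $\Prob(\ell_k\ge i)=2^{-i}$. Call $k$ a
\emph{visit} of level $i$ if $\ell_k\ge i$, and a \emph{restart} of level $i$ if $\ell_k>i$. For
$i<J$, let $c^i_k$ count the visits of level $i$ strictly between its last restart before $k$ and
time $k$, or all visits before $k$ if there is no such restart. Let $c^J_k$ count the visits of level
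$J$ before $k$ in the block of $k$. With $\gamma=2^{-1/4}$, put
\[
b_k^i=\frac{3LB}{\epsilon(1-\gamma)^2}\,\gamma^{-(J-i)-c_k^i}.
\]
Let $\zeta^i_k$ be $b^i_k$ times a fresh vector of $n$ independent standard Laplace variables. The
copies $s^0,\dots,s^J$ start at $z_0$. At time $k$, form $v^i_k=s^i_k+\zeta^i_k$ for $i\le\ell_k$,
and set
\[
\hat x_k=v^0_k+\sum_{i=1}^{\ell_k}2^i(v^i_k-v^{i-1}_k),\qquad
s^i_{k+1}=\begin{cases}F_k(\Pi v_k^{\ell_k},y_k),&i<\ell_k,\\
F_k(s_k^i,y_k),&i\ge\ell_k.\end{cases}
\]
Level $J$ is never restarted, so $s^J=z$.

\emph{Privacy.} The levels do not depend on $y$, so we may fix them. The output is then a function of
the values $v_k^i$, $i\le\ell_k$. At a fixed realization of these values on a finite horizon, their
log-likelihood ratio under $y$ and $\tilde y$ is at most
$\sum_k\sum_{i\le\ell_k}|s^i_k-\tilde s^i_k|/b_k^i$. By \eqref{eq:flow},
\[
|s^i_k-\tilde s^i_k|\le L\sum_{l=l'}^{k-1}\rho^{k-1-l}|y_l-\tilde y_l|,
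\]
where $l'$ is the last restart of level $i$ before $k$, or $0$ if there is none.

Fix $l$. For $i<J$, the visits $k$ whose sum contains the index $l$ have distinct counters $c^i_k$.
The sum of $\gamma^{c^i_k}$ over them is thus at most $1/(1-\gamma)$. For $i=J$ the counters are
distinct within each block. On the successive blocks, starting with that of $l$, the factor
$\rho^{k-1-l}$ is at most $1,1,e^{-1},e^{-2},\dots$, and these numbers sum to less than $3$. The
log-likelihood ratio is therefore at most
\[
\frac{\epsilon(1-\gamma)^2}{3LB}\cdot LB\cdot\frac3{1-\gamma}\sum_{i=0}^J\gamma^{J-i}\le\epsilon .
\]

\emph{Accuracy.} With $I_i=2^i\one\{\ell_k\ge i\}$, we have
\begin{equation}\label{eq:xi}
\xi_k=\zeta^0_k+\sum_{i=1}^J\Big[(I_i-1)(s^i_k-s_k^{i-1})+I_i(\zeta^i_k-\zeta_k^{i-1})\Big].
\end{equation}
The level $\ell_k$ is independent of the past and of the vectors $\zeta_k^i$, and $\E I_i=1$,
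$\E I_i^2=2^i$. Hence $\xi_k$ has mean zero given all randomness before time $k$; its integrability
follows from the bounds below.

For $i<J$, each visit is a restart independently with probability $1/2$, so
$\Prob(c_k^i\ge j)\le2^{-j}$. The counter $c^J_k$ is binomial with mean at most $1$. In both cases
$\E\,2^{c_k^i/2}\le4$, and so
\[
(\E|\zeta_k^i|^2)^{1/2}\le R_i:=Cn\frac{LB}\epsilon\,2^{(J-i)/4}.
\]
For $i\ge1$, let $\tau$ be the last visit of level $i$ before $k$. Neither copy $i$ nor copy $i-1$ is
restarted strictly between $\tau$ and $k$. If there is no such visit, or if $\ell_\tau>i$, then
$s^i_k=s^{i-1}_k$. If $\ell_\tau=i$, then \eqref{eq:flow} and \eqref{eq:proj} give
$|s_k^i-s_k^{i-1}|\le2\kappa|\zeta^i_\tau|$. The event $\{\tau=l\}$ depends only on
$\ell_l,\dots,\ell_{k-1}$, so it is independent of $\zeta^i_l$. Summing over $l$, we get
$\E|s_k^i-s_k^{i-1}|^2\le4\kappa^2R_i^2$. Minkowski's inequality in \eqref{eq:xi} now gives
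\[
(\E|\xi_k|^2)^{1/2}\le C\kappa\sum_{i=0}^J2^{i/2}R_i\le C\kappa n\frac{LB}\epsilon\,2^{J/2}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples are scalar Luenberger observers of the form $z_{k+1}=F(z_k)+Ly_k$ with
$|F'|\le\rho$, obtained from $f(x)=F(x)+Lx$, $g(x)=x$ and the gain $L$. They satisfy Assumption
\ref{ass} with $\mathsf C=\mathsf Y=\R$ and $\kappa=1$. The lower bounds apply to noncausal mechanisms
as well.

\subsection{A Linear Observer and the Cost of Independence}

\begin{proposition}\label{prop:linear}
Let $z_{k+1}=\rho z_k+Ly_k$, $z_0=0$, and $0<\epsilon\le1$. Consider a mechanism that is
$\epsilon$-differentially private for \eqref{adj:l1}, for \eqref{adj:W}, or for \eqref{adj:geo} with
$\alpha\le\rho$ and $K=(1-\alpha)B$.
\begin{enumerate}
\item[(a)] If for every input its errors are centered and uncorrelated, with variances at most $v^2$,
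then $v\ge c\,(LB/\epsilon)\sqrt N$.
\item[(b)] If it is a $q$-wise independent Laplace mechanism with parameter $b$ and $q\ge2$, then
$b\ge c\,(LB/\epsilon)\sqrt{N\min\{q,N\}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat \eqref{adj:geo}, since for $\alpha=0$ it is contained in the other two relations.
Let $p\ge2$ be an even integer and $g=\lfloor p/(2\epsilon)\rfloor\ge p/(4\epsilon)$. The inputs $y=0$
and $\tilde y_k=gK\alpha^k$ are joined by $g$ adjacent pairs. We have $z=0$ and, because
$\alpha^T\le\rho^T\le1/e$,
\[
\Delta:=\sum_{k=1}^{2T}\tilde z_k\ge gLK\sum_{j<T}\alpha^j\sum_{l<T}\rho^l\ge\frac{gLBN}3 .
\]
Let $R$ bound the $L^p$ norm of $S=\sum_{k=1}^{2T}\xi_k$ under both inputs. Suppose $\Delta>2eR$. By
Markov's inequality, the event $\sum_{k=1}^{2T}\hat x_k\ge\Delta/2$ has probability at most $e^{-p}$
under $y$ and at least $1-e^{-p}$ under $\tilde y$. Privacy then gives
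$1-e^{-p}\le e^{g\epsilon-p}\le e^{-p/2}$, which is false. Hence $R\ge c\,pLBN/\epsilon$.

For (a), take $p=2$ and $R=v\sqrt{2T}$. For (b), let $p$ be the largest even integer not exceeding
$\min\{q,T\}$. Then $\E S^p$ has the same value as for independent errors. For independent errors and
$s=\frac12\sqrt{p/T}$,
\[
\E(sS/b)^p\le p!\;\E\cosh(sS/b)=p!\,(1-s^2)^{-2T}\le(ep)^p .
\]
So we can take $R=2eb\sqrt{pT}$, and (b) follows.
\end{proof}

For fixed $n$ and $\kappa$ and for $\epsilon\le1$, Theorem \ref{thm:white} is thus optimal up to a
constant, and Theorem \ref{thm:main} is optimal up to its logarithmic factors for every $q\ge2$.

\subsection{A Nonlinear Observer and the Cost of Unbiasedness}

The preceding bound comes from the absence of correlation. With correlated errors, that linear
observer can be released without bias at a polylogarithmic cost \cite{Bolot}. We now show that this
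fails for nonlinear observers, already in dimension one.

\begin{theorem}\label{thm:unbiased}
There are absolute constants $c>0$ and $N_0$ with the following property. For $N=1/(1-\rho)\ge N_0$,
$0<\epsilon\le1$ and $L,B>0$, there is a continuously differentiable $F:\R\to\R$ with $|F'|\le\rho$
such that, for the observer $z_{k+1}=F(z_k)+Ly_k$, every mechanism that is $\epsilon$-differentially
private for \eqref{adj:l1}, or for \eqref{adj:W} with $W\ge N^3$, satisfies
\[
\sup_{y,k}|\E\xi_k|\ge\frac{c\,LB}{\epsilon\log^2N}\qquad\text{or}\qquad
\sup_{y,k}(\E\xi_k^2)^{1/2}\ge\frac{c\,LB\sqrt N}{\epsilon\log^2N}.
\]
\end{theorem}

\begin{proof}
We may assume that the errors have finite second moments. Put $m=2J^2$, $R=JmT$ and
$a=LB\lfloor1/\epsilon\rfloor/(3m)\ge LB/(12\epsilon J^2)$.

\emph{Step 1: an observer that multiplies signs.} Let $F(0)=0$. Let $F'$ be continuous, equal to
$\rho$ on $[-a,a]$, to $-\rho$ on $[2a,4a]$, to $0$ outside $[-2a,5a]$, and affine on the three
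remaining intervals. Then $|F|\le2a$, $F$ is constant on $[5a,\infty)$, and
\[
F(x)=\rho x,\qquad F(3a+x)=-\rho x\qquad(|x|\le a).
\]
The input $7a/L$ sends every state into $[5a,\infty)$, and a second fixed input then sends it to $a$.
For a sign $s\in\{\pm1\}$, the input $(3a/L)\one\{s=-1\}$ followed by the input $0$ sends
$x\in[-a,a]$ to $s\rho^2x$.

We build $y$ from $R$ consecutive rounds, followed by zeros. Round $w$ resets the state to $a$ and
then applies signs $s_{w,1},\dots,s_{w,T}$. After the $j$th sign the state is
$a\rho^{2j}\varpi_{w,j}$, where $\varpi_{w,j}=s_{w,1}\cdots s_{w,j}$. Let $X_{w,j}$ be the published
estimate of this state, and $X$ the array of these estimates.

Changing at most $m$ signs changes $y$ by at most $B\lfloor1/\epsilon\rfloor$ in $\ell_1$-norm. The
change is confined to the first $R(2T+2)$ samples, and $R(2T+2)\le N^3$ for large $N$. Subdividing the
segment between the two inputs, we join them by $\lfloor1/\epsilon\rfloor$ adjacent pairs. The two
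laws of $X$ are thus within a factor $e$ of each other. Now let the signs be independent and uniform.
Bayes' rule gives the following property.
\begin{itemize}
\item[($*$)] The conditional law of any $m$ signs, given $X$ and all the other signs, has density at
most $e$ with respect to the uniform law.
\end{itemize}

\emph{Step 2: the output is nearly orthogonal to the products.} Let
$U_{w,j}=X_{w,j}/(\sum_{j'}X_{w,j'}^2)^{1/2}$, with $U_{w,j}=0$ if the denominator vanishes. For
dyadic subintervals $I$ of $\{1,\dots,T\}$, put
\[
S_{w,I}=\sum_{j\in I}U_{w,j}\varpi_{w,j},\qquad E_l=\E\sum_{w=1}^R\sum_{|I|=2^l}S_{w,I}^2 .
\]
Then $E_0\le R$. We claim that
\begin{equation}\label{eq:rec}
E_{l+1}\le(1+1/J)E_l+mT,\qquad0\le l<J .
\end{equation}
For $|I|=2^{l+1}$, let $I'$ and $I''$ be its left and right halves, and let $\sigma_{w,I}$ be the sign
$s_{w,j}$ at the first index $j$ of $I''$. Let $\mathcal G$ be the $\sigma$-algebra generated by $X$
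and all signs other than the $\sigma_{w,I}$. Flipping $\sigma_{w,I}$ negates $S_{w,I''}$ and leaves
$S_{w,I'}$ unchanged. Flipping any other of the selected signs negates both or neither. Hence
\[
2S_{w,I'}S_{w,I''}=\sigma_{w,I}\,\Gamma_{w,I},\qquad
|\Gamma_{w,I}|\le S_{w,I'}^2+S_{w,I''}^2\le T,
\]
where $\Gamma_{w,I}$ is $\mathcal G$-measurable and the last bound is the Cauchy--Schwarz inequality.

By ($*$) and averaging, any $m$ of the $\sigma_{w,I}$ have, given $\mathcal G$, a density $\phi\le e$
with respect to the uniform law. By Bessel's inequality, the squares of their conditional means sum to
at most $\int\phi^2-1\le e-1<2$. Since $m/J^2=2$, fewer than $m$ pairs $(w,I)$ satisfy
$|\E[\sigma_{w,I}\mid\mathcal G]|>1/J$. Therefore
\[
E_{l+1}-E_l=\E\sum_{w,I}\Gamma_{w,I}\,\E[\sigma_{w,I}\mid\mathcal G]\le mT+E_l/J,
\]
which is \eqref{eq:rec}. Iterating gives $E_J\le e(R+JmT)=2eR$. So in some round $w$, the full sum
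$S=S_{w,\{1,\dots,T\}}$ satisfies $\E S^2\le2e$.

\emph{Step 3: conclusion.} For $N\ge2$ we have $\rho^{2T}\ge(1-1/N)^{4N}\ge1/256$. Suppose that
$|\E\xi_k|\le a/512$ for all $y,k$. Conditioning on the signs shows that
$\E[X_{w,j}\varpi_{w,j}]\ge a/512$. In the round found above, the Cauchy--Schwarz inequality yields
\[
\frac{aT}{512}\le\E\Big[S\Big(\sum_jX_{w,j}^2\Big)^{1/2}\Big]
\le\Big(2e\sum_j\E X_{w,j}^2\Big)^{1/2}.
\]
Thus for some $j$ and some fixed choice of the signs, $X_{w,j}$ has $L^2$ norm at least
$a\sqrt T/(512\sqrt{2e})$. The state that it estimates has absolute value at most $a$. For $N\ge N_0$
the error therefore has $L^2$ norm at least $ca\sqrt N$. Since $a\ge cLB/(\epsilon\log^2N)$, the
theorem follows.
\end{proof}

In particular, for $W=N^3$, $\epsilon\le1$ and fixed $n$ and $\kappa$, Theorem \ref{thm:main} is
optimal up to logarithmic factors for $q=1$ as well.

\subsection{Link Formation in a Dynamic Social Network}

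In \cite[Section 5.1]{LeNy}, the logit of an edge formation probability lying in $[0.1,0.9]$ is
estimated by
\[
z_{k+1}=z_k+L\Big(y_k-\frac1{1+e^{-z_k}}\Big),\qquad L=\frac{1-\rho}{0.09}.
\]
Take $\rho\ge1/2$ and saturate the update to $\mathsf C=[-\log9,\log9]$, so that this interval is
invariant. The slope of the logistic function on $\mathsf C$ lies in $[0.09,0.25]$, so Assumption
\ref{ass} holds with $\kappa=1$.

Here $LN=1/0.09$. The noise parameter \eqref{eq:old} therefore equals $B/(0.09\,\epsilon)$ for every
$\rho$, and slowing the observer down does not reduce it. For fixed $K$, $\alpha$ and $\epsilon$ in
\eqref{adj:geo}, Theorem \ref{thm:main} with $q=2$ gives the same privacy guarantee with white Laplace
noise of parameter $O(N^{-1/2}\log^3N)$. Theorem \ref{thm:white} gives centered, uncorrelated errors
with standard deviation $O(N^{-1/2})$. With either mechanism, the privacy noise vanishes as the gain
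tends to zero.

\section{Conclusion}

The factor $1/(1-\rho)$ in the Laplace mechanism for contracting observers is the price of full
independence of the noise. For deviations of limited duration or geometric decay, and in fixed
dimension, exact Laplace errors that are $q$-wise independent need a scale of order
$\sqrt{q/(1-\rho)}$ only, up to logarithmic factors. For $\epsilon\le1$ this order is necessary when
$2\le q\le1/(1-\rho)$. Under the $\ell_1$ relation, unbiasedness alone can force nearly the same
square-root growth when the observer is nonlinear. We have not determined the exact logarithmic
factors, nor whether the dependence on $W$ in Theorem \ref{thm:main} can be removed.

\end{document}
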